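# Four Ranks Suffice: Learning Plackett–Luce Utilities Under Arbitrary Unobserved Consideration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the consider-then-rank model, a person draws an unobserved consideration set and reports the top $k$ of its items under a Plackett–Luce model. Earlier work assumes that items are considered independently, and recovers the order of the utilities together with bounds on the consideration probabilities. We prove that top-4 rankings determine the utilities exactly, however the consideration sets are correlated. It is enough that every four items are sometimes considered together and that no $n-1$ of the $n$ utilities coincide. The statement fails for top-3 rankings. Under independent consideration, the same data also determine every consideration probability. We then find the cost of this inference. For bounded, dispersed utilities and balanced consideration sets of size about $m\gg k$, the minimax number of rankings needed for accuracy $\varepsilon$ is
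$$\Theta\left(\frac1{\varepsilon^2}\left(\frac{nm^2\log n}{k^3}+\frac{m^4}{k^5}\right)\right).$$
The lower bound holds for independent consideration, and a polynomial-time algorithm attains it without assuming independence.

## 1 INTRODUCTION

A ranked list reflects both what its author likes and what came to the author's mind. (Is a novel missing from a reader's top five because she found it dull, or because she forgot it?) The Plackett–Luce model (Luce, 1959; Plackett, 1975) attributes everything to preference. Two-stage models (Manski, 1977) also account for attention, by confining each person's choices to a latent *consideration set*. The distinction matters in practice: an overlooked item may be worth recommending, while a disliked one is not.

However, it has been unclear whether rankings can separate the two stages. Aoki-Sherwood et al. (2025) introduced *Plackett–Luce with consideration* (PL+C), in which items are considered independently. They gave instances whose consideration probabilities are not identifiable, and showed how to recover the order of the utilities. They also bounded the consideration probabilities. Their absolute bounds require an assumption on the size of consideration sets, and their upper bounds require utilities from a separate experiment.

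**The present work.** We show that the rankings alone suffice, and that independence is unnecessary for learning utilities. Let $w_i=\exp(u_i)$, where $u_i$ is the utility of item $i$, and let $P(abcd)$ be the probability that a ranking begins with $a,b,c,d$. For *every* distribution of consideration sets,
$$(w_b+w_c)P(abcd)+(w_a+w_d)P(badc)=(w_a+w_c)P(bacd)+(w_b+w_d)P(abdc). \tag{1}$$
These equations are linear in $w$ and have observable coefficients. Our first main result is that they, together with observable ties, determine $w$ up to scale unless $n-1$ utilities coincide (Theorem 4.2). The exception is real, and four ranks cannot be replaced by three. In PL+C, a further identity then gives the consideration probabilities (Theorem 4.6).

Our second main result is the sample complexity stated in the abstract, which is tight up to a constant in all of $n$, $m$, $k$ and $\varepsilon$ (Theorems 5.1 and 6.1). Its first term is the cost of separating utility from consideration for each item. Its second term is the cost of a single global parameter, a common additive shift of the weights $w_i$. Within our class of balanced distributions, knowing that consideration is independent saves only a constant factor.

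## 2 RELATED WORK

The closest work is that of Aoki-Sherwood et al. (2025). We use their model, and a version of their swapping argument to detect ties. Their non-identifiability examples have $k=n$ or infinite utilities, so they do not conflict with our results.

For single choices, identification usually relies on additional variation. This may come from menus (Manzini and Mariotti, 2014), item characteristics (Abaluck and Adams-Prassl, 2021), or repeated choices by one person (Crawford et al., 2021; Aguiar and Kashaev, 2021). Barseghyan et al. (2021) assume only a minimum size for the latent sets and obtain partial identification. They allow these sets to depend on individual taste shocks, which the two-stage model excludes. To our knowledge, ours is the first point identification of utilities from one ranking per person, with a fixed universe, no covariates, and no model of how consideration sets are distributed.

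Several of our tools have precedents. Eliminating a latent distribution through moment conditions is the idea of functional differencing (Bonhomme, 2012), which Honoré and Weidner (2020) apply to dynamic logit panels. Moment equations that are linear in the weights are used for ordinary Plackett–Luce by Azari Soufiani et al. (2013). Hajek et al. (2014) study minimax estimation when the ranked subsets are observed. The exponential race that we use is the classical random utility representation of the model (Yellott, 1977).

## 3 PRELIMINARIES

The universe is $\mathcal U=\{1,\dots,n\}$. Item $i$ has utility $u_i\in\mathbb R$ and *weight* $w_i=e^{u_i}$, and we write $w(S)=\sum_{i\in S}w_i$. A consideration set $C$ is drawn from an unknown distribution $\mu$ on sets of size at least $k$. We observe a ranking $r$ of $k$ items, drawn from $C$ without replacement with probabilities proportional to their weights. Weights matter only up to scale. We call them *nondegenerate* if no $n-1$ of them are equal. In the special case PL+C, item $i$ enters $C$ independently with probability $p_i\in(0,1]$, conditioned on $|C|\ge k$.

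For a sequence $\sigma=\sigma_1\cdots\sigma_\ell$ of distinct items and $x\ge0$, define
$$f_\sigma(x)=\prod_{j=1}^{\ell}\frac{w_{\sigma_j}}{x+w_{\sigma_j}+\dots+w_{\sigma_\ell}}.$$
For $\ell\le k$, the probability that $r$ begins with $\sigma$ is
$$P(\sigma)=\mathrm E\big[\mathbb 1\{\sigma\subseteq C\}\,f_\sigma(w(C\setminus\sigma))\big]. \tag{2}$$

**The race.** Equivalently, each $i\in C$ arrives at an independent time $T_i\sim\mathrm{Exp}(w_i)$, and $r$ lists the first $k$ arrivals. Let $A$ be the set of ranked items. Let $\tau$ be the time of the next arrival, with $\tau=\infty$ if $|C|=k$. Given $(C,A,\tau)$, the times $(T_i)_{i\in A}$ are independent exponentials conditioned to be below $\tau$. So if $\sigma\subseteq A$, its items appear in the order $\sigma$ with conditional probability $q_\sigma(\tau)$, where
$$g_\sigma(t)=\Pr(T_{\sigma_1}<\dots<T_{\sigma_\ell}<t),\qquad q_\sigma(t)=\frac{g_\sigma(t)}{\prod_{i\in\sigma}(1-e^{-w_it})}.$$
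We have $f_\sigma(x)=\int_0^\infty xe^{-xt}g_\sigma(t)\,dt$ for $x>0$, and $f_\sigma(0)=g_\sigma(\infty)$. Uniqueness of Laplace transforms gives a *transfer principle*: a linear relation with constant coefficients among the $f_\sigma$ also holds among the $g_\sigma$ on $(0,\infty]$.

**Regular instances.** Our sample bounds need quantitative assumptions, which the identification results do not use. An instance is *$K$-regular at scale $m$* if:

- **(R1)** All weights lie in $[1,K]$, and their variance $\operatorname{Var}(w)$ over a uniformly random item is at least $1/K$.
- **(R2)** Every set $S$ of at most four items, including the empty set, satisfies
$$\frac1K\le\frac{\Pr(S\subseteq C)}{(m/n)^{|S|}}\le K,\qquad \mathrm E\left[\frac{|C|}m+\Big(\frac m{|C|}\Big)^8\ \Big|\ S\subseteq C\right]\le K.$$

Condition (R2) is preserved under mixtures. It holds with constant $K$ in PL+C when the $p_i$ are within a constant factor of $m/n$ and $M=\sum_ip_i\ge2k\ge8$. Indeed, before conditioning on size, the Chernoff bound gives $\Pr(|C|\le M/2\mid S\subseteq C)\le e^{-M/8}<1/2$, from which both parts follow.

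Estimated utilities are *$\varepsilon$-accurate* if $|(\hat u_i-\hat u_j)-(u_i-u_j)|\le\varepsilon$ for all $i,j$. Estimated consideration probabilities are $\varepsilon$-accurate if $|\log(\hat p_i/p_i)|\le\varepsilon$ for all $i$. Finally, write $\bar t=\min(t,1)$ and
$$\pi=\frac kn,\qquad\rho=\frac km,\qquad N^*(\varepsilon)=\frac1{\varepsilon^2}\left(\frac{\log n}{\pi\rho^2}+\frac1{k\rho^4}\right)=\frac1{\varepsilon^2}\left(\frac{nm^2\log n}{k^3}+\frac{m^4}{k^5}\right).$$

## 4 UTILITY AND CONSIDERATION PROBABILITY INFERENCE

### 4.1 Four ranks determine the utilities

We first find relations that hold for each consideration set separately, and therefore survive averaging. Proofs omitted from the main text are in Appendix A. For a vector $v$ and a family $F=(F_\sigma)$, let
$$\begin{aligned}
\Lambda_{abc}(v;F)&=v_b(F_{abc}-F_{cba})+v_c(F_{bca}-F_{acb})+v_a(F_{cab}-F_{bac}),\\
\Lambda_{ab|cd}(v;F)&=(v_b+v_c)F_{abcd}-(v_a+v_c)F_{bacd}-(v_b+v_d)F_{abdc}+(v_a+v_d)F_{badc}.
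\end{aligned}$$

**Lemma 4.1.** *Both expressions vanish at $v=w$ when $F$ is $f(x)$ or $q(t)$. The same holds for $F=P$, provided the sequences have length at most $k$.*

*Proof.* We have
$$w_bf_{abc}(x)=\frac{w_aw_bw_c}{x+w_a+w_b+w_c}\left(\frac1{x+w_c}-\frac1{x+w_b+w_c}\right).$$
The prefactor is symmetric. The first fraction in parentheses is unchanged by exchanging $a,b$, and the second by exchanging $b,c$. The alternating sum over all six orders is therefore zero.

Similarly, $(w_b+w_c)f_{abcd}(x)$ equals
$$\frac1{x+w_d}-\frac1{x+w_b+w_c+w_d}$$
times a factor unchanged by both $a\leftrightarrow b$ and $c\leftrightarrow d$. Each fraction is unchanged by one of these exchanges, so $\Lambda_{ab|cd}(w;f(x))=0$. The transfer principle and (2) give the other cases. ∎

The harder question is whether the equations have other solutions. To answer it, we plot a candidate solution $v$ against the true weights.

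**Theorem 4.2.** *Let $4\le k\le n$. Suppose $w$ is nondegenerate and every four items are considered together with positive probability. Then the solutions of the linear system*
$$\Lambda_{ab|cd}(v;P)=0\ \text{ for all distinct }a,b,c,d,\qquad v_a=v_b\ \text{ whenever }P(ab)=P(ba) \tag{3}$$
*are exactly the multiples of $w$. Consequently, every instance $(w',\mu')$ with the same distribution of rankings has $w'$ proportional to $w$.*

*Proof.* The difference $f_{ab}(x)-f_{ba}(x)$ has the sign of $w_a-w_b$, so $P(ab)=P(ba)$ exactly when $w_a=w_b$. With Lemma 4.1, this shows that $w$ solves (3). So does $w'$, because $P(ab)>0$ forces $\mu'$ to consider each pair with positive probability.

Let $v$ be any solution. Take distinct items with $w_a\ne w_b$ and $w_c\ne w_d$. Let the line through $(w_a,v_a)$ and $(w_b,v_b)$ have slope $\lambda_1$ and intercept $\kappa_1$. Define $\lambda_2,\kappa_2$ likewise for $c,d$. With $y=x+w_c+w_d$, the values $f_{abcd},f_{bacd},f_{abdc},f_{badc}$ equal a common factor $h(x)>0$ times
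$$(y+w_a)(x+w_c),\quad(y+w_b)(x+w_c),\quad(y+w_a)(x+w_d),\quad(y+w_b)(x+w_d).$$
Hence
$$\begin{aligned}
\frac{\Lambda_{ab|cd}(v;f(x))}{h(x)}&=(w_c-w_d)\big[v_b(y+w_a)-v_a(y+w_b)\big]+(w_a-w_b)\big[v_c(x+w_c)-v_d(x+w_d)\big]\\
&=(w_a-w_b)(w_c-w_d)\big[y(\lambda_2-\lambda_1)+\kappa_1+\kappa_2\big].
\end{aligned}$$
Averaging as in (2) gives $Y(\lambda_2-\lambda_1)+\kappa_1+\kappa_2=0$ for some $Y>0$. The equation for $cd|ab$ gives $Y'(\lambda_1-\lambda_2)+\kappa_1+\kappa_2=0$ for some $Y'>0$. Only the signs of $Y$ and $Y'$ matter, since subtracting yields
$$\lambda_1=\lambda_2,\qquad\kappa_1+\kappa_2=0. \tag{4}$$

Call a set of four items *good* if no three of its weights are equal. We claim that $v$ is proportional to $w$ on each good set.

If two of its weights are equal, the corresponding points coincide by (3). Pair each of these two items with one of the other two. By (4), the resulting lines are parallel. They share a point, so they are the same line, and its intercept is zero.

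Otherwise, label the items so that $w_a>w_b>w_c>w_d$. After subtracting a multiple of $w$ from $v$, (4) gives $v_a=v_b=\kappa$ and $v_c=v_d=-\kappa$. Now apply (4) to the pairs $ad$ and $bc$. It gives $2\kappa/(w_a-w_d)=2\kappa/(w_b-w_c)$, so $\kappa=0$. This proves the claim.

Finally, suppose $w_i\ne w_j$. A set $\{i,j,c,d\}$ fails to be good only if $w_c=w_d\in\{w_i,w_j\}$. If this held for all $c,d$, then $n-1$ weights would be equal. Thus $i,j$ lie in a good set, and $v_i/w_i=v_j/w_j$. Tied pairs are covered directly by (3). ∎

### 4.2 Three ranks do not always suffice

Neither $k\ge4$ nor nondegeneracy can be dropped from Theorem 4.2.

**Proposition 4.3.** *In each case below, there are distributions $\mu_\theta$ with $\mu_\theta(\mathcal U)>0$ such that the distribution of rankings is the same for all $\theta$ near $3/2$:*

*(a) $k\le3$, $n\ge6$ and $w=(\theta,\theta,1,\dots,1)$;*

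*(b) $k\ge2$, $n\ge2k-1$ and $w=(\theta,1,\dots,1)$.*

For distinct utilities, failures at $k=3$ are at least exceptional.

**Proposition 4.4.** *Let $k=3$ and $n\ge4$, and fix distinct weights. For Lebesgue-almost every $\mu$, and for almost every $p$ in PL+C, the equations $\Lambda_{abc}(v;P)=0$ determine $w$ up to scale.*

### 4.3 Consideration probabilities can be inferred along with the utilities

Fix an item $a$. Its presence does not affect the relative order of the other items. We will estimate a property of that order in two ways, one of which returns zero unless $a$ is considered. The ratio of the two means will be $p_a$.

Let $r^a$ list the first $k-1$ ranked items other than $a$, and let $A^a$ be the set of these items. Let $\sigma,\sigma'$ avoid $a$ and differ by exchanging positions $j-1$ and $j$. Let $s,s'$ be the total weights of their entries from position $j$ onward. Writing $\sqsubseteq$ for "is a not necessarily contiguous subsequence of," define
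$$\begin{aligned}
H_{\sigma,\sigma'}&=\mathbb 1\{\sigma\sqsubseteq r^a\}-\mathbb 1\{\sigma'\sqsubseteq r^a\},\\
G_{\sigma,\sigma'}&=H_{\sigma,\sigma'}\,\mathbb 1\{a\text{ is ranked above some item of }\sigma\}+\frac{s'\,\mathbb 1\{\sigma'a\sqsubseteq r\}-s\,\mathbb 1\{\sigma a\sqsubseteq r\}}{w_a}.
\end{aligned}$$

**Lemma 4.5.** *In PL+C, let $H$ be a linear combination of the $H_{\sigma,\sigma'}$, with coefficients that may depend on $A^a$. Let $G$ be the same combination of the $G_{\sigma,\sigma'}$. If $\mathrm E[H\mid C]=0$ whenever $|C\setminus\{a\}|=k-1$, then $\mathrm EG=p_a\,\mathrm EH$.*

The condition on $H$ removes the distortion caused by conditioning on $|C|\ge k$.

**Theorem 4.6.** *In PL+C with $4\le k\le n-1$ and nondegenerate weights, the distribution of rankings determines all utility differences and all consideration probabilities.*

Some condition on the weights is needed: with equal weights and equal $p_i$, rankings are uniform whatever the common value of $p_i$. The case $k=n$ must also be excluded, since then $C=\mathcal U$.

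## 5 LOWER BOUNDS

We now ask how many independent rankings are needed. Two perturbations are hard to detect. First, we can raise one weight $w_i$ while holding $p_iw_i$ fixed. This preserves the item's initial arrival rate, and the race ends after time about $\rho$. Second, we can raise *all* weights by the same amount in this way. The leading effect is then a change of clock, which rankings do not reveal.

**Theorem 5.1.** *There are absolute constants $K_0,\varepsilon_0>0$ with the following property. Let $k\ge4$, $16k\le m\le n/2$ and $\varepsilon\le\varepsilon_0$. An estimator that returns $\varepsilon$-accurate utilities with probability at least $2/3$ on every PL+C instance that is $K_0$-regular at scale $m$ needs $\Omega(N^*(\varepsilon))$ rankings. The same holds for consideration probabilities.*

## 6 UPPER BOUNDS

Estimating each coefficient of (3) separately would be wasteful, since a given prefix may never be observed. Fortunately, Lemma 4.1 also holds for $q$, so it applies to every three or four items in a ranking. We can therefore pool the equations.

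Let $\langle x,y\rangle=\frac1n\sum_ix_iy_i$, with norm $\|x\|$. Let $\mathbf 1$ be the all-ones vector and $\chi_i$ the $i$th coordinate vector. Let $[x,y]_{abc}$ be the determinant with rows $(1,x_a,y_a)$, $(1,x_b,y_b)$, $(1,x_c,y_c)$. Write $\hat{\mathrm E}$ for an average over a batch of rankings, and define
$$\hat\Phi(x,y,v)=\frac1{k^3\rho}\,\hat{\mathrm E}\sum_{abc\,\sqsubseteq\,r}[x,y]_{abc}\,v_b,\qquad
\hat\Psi(v;y)=\frac1{k^4\rho^2}\,\hat{\mathrm E}\sum_{abcd\,\sqsubseteq\,r}(v_a-v_b)(v_c-v_d)(y_b+y_c).$$
The statistic $\hat\Phi$ locates the weights approximately up to a common shift, and $\hat\Psi$ finds the shift.

For consideration probabilities, suppose we have estimated weights $\hat w$. Label each triple $\{c,d,e\}$ so that $\hat w_e\ge\hat w_c\ge\hat w_d$, breaking ties by a fixed rule. For a positive vector $y$, set
$$H_a(y)=\frac1{k^3}\sum_{\{c,d,e\}\subseteq A^a}(\hat w_c-\hat w_d)\big(H_{cde,dce}-\gamma_{cde}(y)H_{cd,dc}\big),$$
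$$\gamma_{cde}(y)=\frac{y_cy_d(y_c+y_d)}{(y_c+y_e)(y_d+y_e)(y_c+y_d+y_e)}.$$
Define $G_a(y)$ by replacing each $H_{\sigma,\sigma'}$ with $G_{\sigma,\sigma'}$, computed using the weights $y$.

**Algorithm 1.** The inputs are $K$, $m$ and $\varepsilon$. The constants $B$, $L$ and $\eta/\varepsilon$ depend only on $K$. Each step uses a fresh batch of $\lceil LN^*(\eta)\rceil$ rankings.

1. Let $b_i$ be the number of items ranked below $i$ minus the number ranked above it, with $b_i=0$ if $i$ is unranked. Set $\xi_i=\hat{\mathrm E}b_i/(k\pi\rho)$.
2. For each $\beta\in\eta\mathbb Z\cap[0,B]$, let $v^\beta$ minimize $\max_{\|x\|,\|y\|\le1}\hat\Phi(x,y,v)$, to additive error $\eta$, subject to $\langle\xi,v\rangle=1$, $\langle\mathbf 1,v\rangle=\beta$ and $\|v\|_\infty\le2B$.
3. Let $v$ be the $v^\beta$ that minimizes $|\hat\Psi(v^\beta;v^\beta)|$.
4. Set $\hat w_i=v_i-\hat\Phi(v,\chi_i,v)/\hat\Phi(v,\chi_i,\chi_i)$, and return $\hat u_i=\log\hat w_i$.
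5. Return $\hat p_a=\hat{\mathrm E}G_a(\hat w)/\hat{\mathrm E}H_a(\hat w)$.

Step 2 minimizes the operator norm of a matrix that is linear in $v$, so it is a semidefinite program. The algorithm thus runs in time polynomial in $n$ and $1/\varepsilon$.

**Theorem 6.1.** *For every $K$ there is an $\alpha$ with the following property. Let $k\ge4$, $\alpha k\le m\le n$ and $\varepsilon\le1$. On every instance that is $K$-regular at scale $m$, Algorithm 1 uses $O_K(N^*(\varepsilon))$ rankings and returns $\varepsilon$-accurate utilities with probability at least $0.9$. If the instance is PL+C, this guarantee also covers the consideration probabilities.*

For fixed $K\ge K_0$, the minimax sample complexity is therefore $\Theta(N^*(\varepsilon))$ throughout the common range of Theorems 5.1 and 6.1.

## 7 DISCUSSION

Rankings of length four separate preference from consideration without a model of consideration. The sample bounds also bear on survey design. While $k\ll m$, doubling the length of the lists reduces $N^*$ by a factor between 8 and 32. Short lists are expensive: if $k$ is fixed and people consider a constant fraction of the universe, then $\Theta(n^4/\varepsilon^2)$ rankings are required.

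Several questions remain open. We have not determined the sample complexity for $k=3$, or whether independence restores identification when exactly $n-1$ utilities coincide. Under correlated consideration, the marginals $\Pr(i\in C)$ need not be identified. For example, considering a whole class of tied items gives the same rankings as considering a uniformly random $k$-subset of it. It would be useful to know how narrow the sharp bounds on these marginals become as $k$ grows.

## A DEFERRED PROOFS

### A.1 Identification

**Proof of Proposition 4.3.** In (a) it suffices to treat $k=3$, since rankings can be truncated. Call the items of weight $\theta$ heavy. Consider signed measures, on consideration sets or on rankings, that are invariant under permutations within the two classes of items. Equation (2) defines a linear map $M_\theta$ between these two spaces. It preserves total mass and is continuous in $\theta$.

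It suffices to show that $M_{3/2}$ is onto. Indeed, fix an invariant distribution $\mu$ of full support. For $\theta$ near $3/2$, the equation $M_\theta\mu_\theta=M_{3/2}\mu$ then has a solution near $\mu$, which is positive and has mass one.

A set with $j$ heavy items produces rankings with at most $j$ heavy items, so the map is block triangular. The diagonal block for $j=0$ is a nonzero map to a one-dimensional space. In each other diagonal block, after rescaling, a ranking has $k-1$ items of weight $1$ and one odd item of weight $\omega\in\{3/2,2/3\}$. If $h$ items follow the odd item, then $f_\sigma(x)$ is a positive factor independent of $h$ times
$$Q_h(x)=\prod_{i=h+1}^{k-1}(x+i)\prod_{i=0}^{h-1}(x+\omega+i),\qquad 0\le h\le k-1.$$
At $x=-\omega-h$, the polynomial $Q_h$ is nonzero and every $Q_{h'}$ with $h'>h$ vanishes. So the $Q_h$ form a basis of the polynomials of degree below $k$. The bound on $n$ lets us add $0,1,\dots,k-1$ unranked light items to the consideration set, giving $k$ distinct values of $x$. The matrix of the $Q_h$ at these values is invertible, so every diagonal block is onto. ∎

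**Proof of Proposition 4.4.** The coefficients of the system are linear in $\mu$, and polynomial in $p$ after clearing the normalizing constant. It therefore suffices to find one $p$ for which the rank is $n-1$.

Put $y=x(x+w_a+w_b+w_c)$. Over a common denominator, $f_{abc}(x)-f_{cba}(x)$ is a positive symmetric factor times
$$(w_a-w_c)\big(y+w_b(w_a+w_c)\big).$$
For $v_i=1/w_i$, it follows that $\Lambda_{abc}(v;f(x))$ is a positive multiple of $y\,[w,v]_{abc}$. By strict convexity of $t\mapsto1/t$, this vanishes exactly when $x=0$.

Take $p_n=1$, let the other $p_i$ tend to zero, and divide each equation by $\Pr(a,b,c\in C)$. In the limit, $x=0$ for triples containing $n$, and $x=w_n$ for the others. The $n-2$ equations for the triples $\{1,j,n\}$ are independent, since each involves its own $v_j$ with nonzero coefficient. They are satisfied by $v=1/w$, while the equation for $\{1,2,3\}$ is not. So the rank is $n-1$ in the limit, and hence for nearby $p$. ∎

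**Proof of Lemma 4.5.** Add $a$ to the race defining $f_\sigma(x)$. Splitting according to whether $a$ arrives before the last item of $\sigma$ gives
$$f_\sigma(x)=\sum_{\nu\in I(\sigma)}f_\nu(x)+f_\sigma(x+w_a),$$
where $I(\sigma)$ consists of the insertions of $a$ into $\sigma$ at any position but the last. Also $(y+s)f_\sigma(y)=(y+s')f_{\sigma'}(y)$ for all $y$, and $f_{\sigma a}(x)=w_af_\sigma(y)/y$ at $y=x+w_a$. Therefore
$$f_\sigma-f_{\sigma'}=\sum_{\nu\in I(\sigma)}f_\nu-\sum_{\nu\in I(\sigma')}f_\nu+\frac{s'f_{\sigma'a}-sf_{\sigma a}}{w_a}. \tag{5}$$

Let $\tau^a$ be the $k$th arrival time in $C\setminus\{a\}$, possibly infinite, and condition on $\mathcal F=(C\setminus\{a\},A^a,\tau^a)$. The times of the items in $A^a$ are independent exponentials truncated at $\tau^a$. If $a\in C$, then $a$ is ranked exactly when its independent time $T_a$ is below $\tau^a$. Transfer (5) to the functions $g$, evaluate at $\tau^a$, and divide by $\prod_{i\in\sigma}(1-e^{-w_i\tau^a})$. This gives
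$$\mathrm E[G\mid\mathcal F,\,a\in C]=\mathrm E[H\mid\mathcal F].$$
When $|C\setminus\{a\}|=k-1$, both sides vanish by hypothesis. Otherwise $\Pr(a\in C\mid\mathcal F)=p_a$. Since $G=0$ when $a\notin C$, the lemma follows. ∎

**Proof of Theorem 4.6.** Theorem 4.2 determines $w$ up to scale. Let $d$ have minimum weight. By nondegeneracy there are two items $c,e$ of larger weight.

For $a\notin\{c,d,e\}$, choose $\sigma$ of length $k-1$ that avoids $a$ and ends in $cde$. Obtain $\sigma'$ and $\sigma''$ by changing this ending to $dce$ and $ced$. With $s'=w_c+w_e$ and $s''=w_d$, put
$$H=\frac{s'}{w_c-w_d}H_{\sigma,\sigma'}-\frac{s''}{w_d-w_e}H_{\sigma,\sigma''}.$$
If $C\supseteq\sigma$ and $x=w(C\setminus(\sigma\cup\{a\}))$, then
$$\mathrm E[H\mid C]=f_\sigma(x)\left(\frac{s'}{x+s'}-\frac{s''}{x+s''}\right).$$
This is zero at $x=0$ and positive for $x>0$, because $s'>s''$. Since $n\ge k+1$, the case $x>0$ has positive probability. Thus $\mathrm EH>0$, and Lemma 4.5 gives $p_a=\mathrm EG/\mathrm EH$.

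For $a\in\{c,d,e\}$, choose a ranking $r$ containing all three items, and a ranking $r'$ containing the other two but not $a$. The consideration probabilities of those two cancel from the ratio
$$\frac{P(r)}{P(r')}=\frac{p_a\zeta_1}{p_a\zeta_2+(1-p_a)\zeta_3}.$$
Here the $\zeta_j>0$ depend only on quantities already determined. The ratio is strictly increasing in $p_a$, so it determines $p_a$. ∎

### A.2 The lower bound

**Proof of Theorem 5.1.** In the base instance, $\lfloor n/2\rfloor$ weights equal $1$, the others equal $2$, and every $p_i$ is $m/n$. Put $\delta=10\varepsilon\le1$. For $J\subseteq\mathcal U$, replace $(w_i,p_i)$ by
$$\Big(w_i+\delta,\ \frac{p_iw_i}{w_i+\delta}\Big)\qquad\text{for each }i\in J,$$
and let $P_J$ be the resulting distribution of rankings. These instances are $K_0$-regular for an absolute $K_0$. We will show that
$$\mathrm{KL}(P_{\{i\}}\,\|\,P_\emptyset)=O(\delta^2\pi\rho^2),\qquad\mathrm{KL}(P_{\mathcal U}\,\|\,P_\emptyset)=O(\delta^2k\rho^4). \tag{6}$$

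Any two of the instances $\{i\}$ differ by at least $\delta/4>2\varepsilon$ in some utility difference, and also in some $\log p_j$. The same is true of the instances $\mathcal U$ and $\emptyset$. An accurate estimator therefore distinguishes them. Given (6), Fano's inequality for the $n$ singletons shows that the sample size is $\Omega(\log n/(\delta^2\pi\rho^2))$. Pinsker's inequality for $\mathcal U$ and $\emptyset$ shows that it is $\Omega(1/(\delta^2k\rho^4))$. Together these give the theorem.

*Reduction to hazard rates.* Drop the conditioning on $|C|\ge k$, and set $T_i=\infty$ for unconsidered items, so that all the $T_i$ are independent. Reveal the identities and times of the first $k$ arrivals, or of all arrivals if there are fewer. There are at least $k$ arrivals with probability at least $1/2$. By the chain rule and data processing, the divergence between rankings is at most twice the divergence between these richer observations.

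Let $\lambda_i$ and $\lambda_i'$ be the hazard rates of $T_i$ in the base and perturbed instances, and put $D_i=\log(\lambda_i'/\lambda_i)$. Item $i$ is observed until time $\min(T_i,\tau^i)$, where $\tau^i$ is the $k$th arrival among the other items. Its contribution to the log likelihood ratio is
$$\mathbb 1\{T_i<\tau^i\}D_i(T_i)-\int_0^{\min(T_i,\tau^i)}(\lambda_i'-\lambda_i)\,dt.$$
Take expectations in the perturbed instance, and use $De^D-e^D+1\le D^2e^{|D|}$. The divergence of the richer observations is then at most
$$\sum_i\int_0^\infty\Pr(\tau^i>t)\,\lambda_i(t)D_i(t)^2e^{|D_i(t)|}\,dt. \tag{7}$$

*Comparing the hazards.* With $b=p_iw_i$ held fixed, an item of weight $\omega\in[w_i,w_i+\delta]$ has hazard
$$\lambda(t;\omega)=\frac{be^{-\omega t}}{1-b\int_0^te^{-\omega s}\,ds}.$$
The denominator is at least $1/2$. Hence $\lambda\le4(m/n)e^{-t}$, $\partial_t\log\lambda=O(1)$, and $\partial_\omega\log\lambda=-t+O(\bar t^2)$. For $J=\{i\}$, we get $D_i=O(\delta t)$ and $D_j=0$ for $j\neq i$.

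For $J=\mathcal U$, first replace every perturbed arrival time $T$ by $\phi^{-1}(T)$, where $\phi(0)=0$ and $\phi'(t)=1+\delta\bar t$. This leaves the ranking unchanged. The perturbed hazard becomes $\lambda(\phi(t);w_i+\delta)\phi'(t)$, so
$$D_i(t)=O(\phi(t)-t)-\delta t+O(\delta\bar t^2)+\log(1+\delta\bar t)=O(\delta t\bar t).$$
In both cases $|D_i(t)|\le t/2$ when $\varepsilon_0$ is small.

*The duration of the race.* In either perturbed instance, each item arrives by time $\bar t$ with probability at least $m\bar t/(4n)$. If $X$ counts these arrivals among the items other than $i$, then
$$\Pr(\tau^i>t)\le e^k\,\mathrm Ee^{-X}\le e^{k-m\bar t/8}.$$
This is at most $e^{-m\bar t/16}$ for $t\ge16\rho$. Splitting the integral at $16\rho$ and at $1$ gives
$$\int_0^\infty t^je^{-t/2}\Pr(\tau^i>t)\,dt=O(\rho^{j+1})\qquad(j=2,4).$$
So (7) is $O(\delta^2(m/n)\rho^3)$ for $J=\{i\}$ and $O(\delta^2m\rho^5)$ for $J=\mathcal U$. This is (6). ∎

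### A.3 The upper bound

Throughout this subsection, the instance is $K$-regular and implied constants depend only on $K$. We take $\alpha$ large, so that $\rho$ and $1/n$ are small. We also take $\eta/\varepsilon$ small and $L$ large. The first lemma describes how often items are ranked and how long the race lasts.

**Lemma A.1.** *For $|S|=s\le4$ and $0\le j\le4$,*
$$\mathrm E\big[\mathbb 1\{S\subseteq A\}\,\bar\tau^j\big]=\Theta(\pi^s\rho^j).$$
*The same holds for $(A^a,\tau^a)$ if $s\le3$ and $a\notin S$.*

*Proof.* Fix $C\supseteq S$, and let $t$ be the $(k+1-s)$th arrival time in $C\setminus S$. Then $S\subseteq A$ exactly when every item of $S$ arrives before $t$, and in that case $\tau=t$. Since $1-e^{-w_it}=\Theta(\bar t)$, the expectation given $C$ is $\Theta(\mathrm E\,\bar t^{\,s+j})$.

Let $\Gamma$ be a sum of $k+1-s=\Theta(k)$ independent standard exponentials. Then $t$ lies stochastically between $\Gamma/(K|C|)$ and $\Gamma/(|C|-k)$. Hence $\mathrm E\,\bar t^{\,s+j}=\Theta((k/|C|)^{s+j})$, where for the upper bound we use $\bar t\le1$ when $|C|\le2k$. By (R2) and Jensen's inequality, the mean of $(k/|C|)^{s+j}$ given $S\subseteq C$ is $\Theta(\rho^{s+j})$. Multiplying by $\Pr(S\subseteq C)=\Theta((m/n)^s)$ proves the first claim. For the second, repeat the argument with $C\setminus\{a\}$ and $k-1$. ∎

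Next we expand the probabilities of short orders.

**Lemma A.2.** *For $t\in(0,\infty]$,*
$$\begin{aligned}
q_{ab}-q_{ba}&=\tfrac16\bar t(w_a-w_b)+O(\bar t^2),\\
q_{abc}&=\tfrac16+\tfrac1{24}\bar t(w_a-w_c)+O(\bar t^2),\\
q_{abcd}+q_{dcba}&=\tfrac1{12}+O(\bar t^2),\\
q_{abcd}-q_{bacd}-q_{abdc}+q_{badc}&=\tfrac1{720}\bar t^2(w_a-w_b)(w_c-w_d)+O(\bar t^3).
\end{aligned}$$

*Proof.* The claims are trivial for $t\ge1$. For $t<1$, let $U_1<\dots<U_\ell$ be uniform order statistics on $[0,1]$. Then
$$q_\sigma(t)=\frac1{\ell!\,Z}\,\mathrm E\exp\Big(-t\sum_jw_{\sigma_j}\big(U_j-\tfrac12\big)\Big),$$
where $Z=1+O(t^2)$ does not depend on the order of the items. The first three formulas follow from $\mathrm EU_j=j/(\ell+1)$. In the fourth, the alternating sum of exponentials factors into two differences, with product
$$t^2(w_a-w_b)(w_c-w_d)(U_2-U_1)(U_4-U_3)+O(t^3).$$
Finally, $\mathrm E(U_2-U_1)(U_4-U_3)=1/30$. ∎

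**Lemma A.3.** *Let $X$ be a statistic of a ranking with $|X|=O(\mathbb 1\{i\in A\})$ for some item $i$. Let $M$ be an $n\times n$ matrix statistic supported on $A\times A$, with absolute row and column sums $O(1)$. On one batch, each of $|\hat{\mathrm E}X-\mathrm EX|$ and $\|\hat{\mathrm E}M-\mathrm EM\|_{\rm op}$ is $O(\eta\pi\rho)$ with probability at least $1-n^{-3}$.*

*Proof.* We use the matrix Bernstein inequality (Tropp, 2012). Suppose independent centered $n\times n$ matrices $Z_j$ have norm at most $R$, and both $\sum_j\mathrm EZ_jZ_j^\top$ and $\sum_j\mathrm EZ_j^\top Z_j$ have norm at most $V$. Then
$$\Pr\Big(\Big\|\sum_jZ_j\Big\|_{\rm op}\ge t\Big)\le2n\exp\Big(-\frac{t^2/2}{V+Rt/3}\Big).$$
Here $\|M\|_{\rm op}=O(1)$. In the semidefinite order, $MM^\top$ and $M^\top M$ are at most a constant times the diagonal projection onto $A$. Their means have norm $O(\pi)$ by Lemma A.1. For a batch of size $N$, the deviation is therefore $O(\sqrt{\pi\log n/N}+\log n/N)=O(\eta\pi\rho)$. The scalar claim is the case $M=X\chi_i\chi_i^\top$. ∎

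**Proof of Theorem 6.1.** We analyze each step conditionally on the earlier batches. Let $\Phi$ and $\Psi$ denote the means of $\hat\Phi$ and $\hat\Psi$.

*Step 1: the normalization.* By Lemmas A.1–A.3, for all $a$,
$$\xi_a=\frac1n\sum_{b\ne a}\theta_{ab}(w_a-w_b)+O(\rho+\eta),$$
where $\theta_{ab}=\theta_{ba}=\Theta(1)$. Thus $\|\xi\|_\infty=O(1)$, and by (R1),
$$\langle\xi,w\rangle=\frac1{n^2}\sum_{a<b}\theta_{ab}(w_a-w_b)^2+O(\rho+\eta)=\Theta(1).$$
Also $\langle\xi,\mathbf 1\rangle=0$ exactly. Put $w^*=w/\langle\xi,w\rangle$, and choose $B$ so that its entries lie in $[1/B,B]$.

*Step 2: the weights up to a shift.* Let $\delta=\beta-\langle\mathbf 1,w^*\rangle$, and write $v^\beta=w^*+\delta\mathbf 1+z$. We claim that, simultaneously for all $\beta$,
$$\|z\|=O(\eta+\rho|\delta|). \tag{8}$$

The bracket $[x,y]_{abc}$ is alternating in $a,b,c$. So given $(C,A,\tau)$, a triple in $A$ contributes $[x,y]_{abc}\Lambda_{abc}(v;q(\tau))$ in expectation to the sum in $\hat\Phi$. Lemma 4.1 gives $\Phi(x,y,w^*)=0$. Lemmas A.1 and A.2 give
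$$\Phi(x,y,v)=\frac1{n^3}\sum_{a<b<c}[x,y]_{abc}\Big(\theta_{abc}[w,v]_{abc}+O(\rho)\big(|v_a|+|v_b|+|v_c|\big)\Big), \tag{9}$$
with $\theta_{abc}=\Theta(1)$. In particular, $|\Phi(x,y,\mathbf 1)|=O(\rho)\|x\|\|y\|$.

Consider the three bilinear forms $\hat\Phi(\cdot,\cdot,w^*)$, $\hat\Phi(\cdot,\cdot,\mathbf 1)$ and $\hat\Phi(w,\cdot,\cdot)$. A ranked item lies in at most $k^2$ triples. So each form can be written as $\langle\cdot,(\hat{\mathrm E}M)\,\cdot\rangle/(\pi\rho)$ with $M$ as in Lemma A.3, and is within $O(\eta)$ of its mean in operator norm.

The vector $w^*+\delta\mathbf 1$ is feasible, and its objective value is therefore $O(\eta+\rho|\delta|)$. The same bound holds for $v^\beta$. By linearity,
$$\hat\Phi(w,z,z)\le O(\eta+\rho|\delta|)\,\|z\|. \tag{10}$$

For a bound in the other direction, note that $z$ is orthogonal to $\mathbf 1$ and to $\xi$. Write $z=\lambda(w-\langle\mathbf 1,w\rangle\mathbf 1)+z^\perp$, with $z^\perp$ orthogonal to $\mathbf 1$ and $w$. Then $\lambda\langle\xi,w\rangle=-\langle\xi,z^\perp\rangle$, so $\|z\|=O(\|z^\perp\|)$. The Cauchy–Binet formula for the matrix with columns $\mathbf 1,w,z$ gives
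$$\frac1{n^3}\sum_{a<b<c}[w,z]_{abc}^2=\operatorname{Var}(w)\,\|z^\perp\|^2=\Omega(\|z\|^2).$$
By (9) and the concentration bound, $\hat\Phi(w,z,z)\ge(\Omega(1)-O(\rho+\eta))\|z\|^2$. Together with (10), this proves (8).

*Step 3: the shift.* Suppose $\|v\|_\infty\le2B$. Given $(C,A,\tau)$, four items in $A$ contribute in expectation
$$\sum(v_a-v_b)(v_c-v_d)\,\Lambda_{ab|cd}(y;q(\tau)) \tag{11}$$
to the sum in $\hat\Psi(v;y)$. Here the sum runs over their six splits into a first pair and a second pair. By Lemma 4.1, $\Psi(v;w^*)=0$.

The summand defining $\hat\Psi$ is unchanged when $abcd$ is reversed. We may therefore replace each $q_\sigma$ in (11) by its average with the reversed order, which is $1/24+O(\bar\tau^2)$. Since $\Lambda_{ab|cd}$ vanishes on constant families, (11) is $O(\bar\tau^2)(|y_a|+|y_b|+|y_c|+|y_d|)$. Lemma A.1 then gives $|\Psi(v;y)|=O(\|y\|)$.

For $y=\mathbf 1$, the last formula of Lemma A.2 gives
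$$\Psi(v;\mathbf 1)=\frac1{n^4}\sum_{a,b,c,d\text{ distinct}}\theta_{abcd}(v_a-v_b)(v_c-v_d)(w_a-w_b)(w_c-w_d)+O(\rho),$$
with $\theta_{abcd}=\Theta(1)$. At $v=w^*+\delta\mathbf 1$ this is $\Theta(1)$ by (R1). Passing to $v^\beta$ changes the sum by $O(\|z\|)=O(\eta+\rho)$, so $\Psi(v^\beta;\mathbf 1)=\Theta(1)$.

Now $\Psi(v^\beta;v^\beta)=\delta\Psi(v^\beta;\mathbf 1)+\Psi(v^\beta;z)$. By (8), there is a constant $c_1>0$ such that
$$2c_1|\delta|-O(\eta)\le|\Psi(v^\beta;v^\beta)|\le O(|\delta|+\eta). \tag{12}$$

To bound the sampling error, let $X$ be $k^{-4}$ times the sum in $\hat\Psi(v^\beta;v^\beta)$ for one ranking. Given $(C,A,\tau)$, its mean is $O(\bar\tau^2)$. It is then a function of $k$ independent arrival times, and changing one of them changes it by $O(1/k)$. By the Efron–Stein inequality, its conditional variance is $O(1/k)$. Thus $\mathrm EX^2=O(1/k+\rho^4)$, and $\operatorname{Var}\hat\Psi(v^\beta;v^\beta)=O(\eta^2/L)$.

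By Chebyshev's inequality, the probability that the error exceeds $c_1(|\delta|+\eta)$ at some grid point is at most
$$\sum_\beta\frac{O(\eta^2/L)}{(|\delta|+\eta)^2}=O(1/L).$$
Outside this event, (12) gives $|\hat\Psi|=O(\eta)$ at a grid point with $|\delta|\le\eta$, and $|\hat\Psi|\ge c_1|\delta|-O(\eta)$ at every grid point. The selected point therefore has $|\delta|=O(\eta)$. By (8), $\|v-w^*\|=O(\eta)$.

*Step 4: individual weights.* Fix $i$, and let $z'$ be $v-w^*$ with its $i$th entry set to zero. By linearity,
$$\hat w_i-w_i^*=-\frac{n\hat\Phi(v,\chi_i,w^*+z')}{n\hat\Phi(v,\chi_i,\chi_i)}.$$
The numerator and denominator both have the form $\hat{\mathrm E}X/(\pi\rho)$ with $X$ as in Lemma A.3, so each is within $O(\eta)$ of its mean. Only triples containing $i$ contribute to (9). Since $\Phi(v,\chi_i,w^*)=0$, the mean of the numerator is $O(\|z'\|)=O(\eta)$. The mean of the denominator is
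$$\frac1{n^2}\sum_{\substack{a<b\\a,b\ne i}}\theta_{abi}(v_a-v_b)(w_a-w_b)+O(\rho)=\Theta(1).$$
Hence $\|\hat w-w^*\|_\infty=O(\eta)$. As $w_i^*\ge1/B$, the estimated utilities are $O(\eta)$-accurate.

*Step 5: consideration probabilities.* Suppose the instance is PL+C. Direct substitution gives
$$f_{cde}(0)-f_{dce}(0)=\gamma_{cde}(w)\big(f_{cd}(0)-f_{dc}(0)\big).$$
Both $\gamma$ and $G_{\sigma,\sigma'}$ are unchanged by rescaling the weights. Lemma 4.5 therefore gives
$$\mathrm EG_a(w^*)=p_a\,\mathrm EH_a(w^*). \tag{13}$$

Our labeling ensures $\gamma_{cde}(\hat w)\le\frac12\cdot\frac12\cdot\frac23=\frac16$, so $\frac1{24}-\frac16\gamma_{cde}(\hat w)\ge\frac1{72}$. By Lemmas A.1 and A.2 and Step 4,
$$\mathrm EH_a(\hat w)=\rho\left(\frac1{n^3}\sum_{\{c,d,e\}\not\ni a}\theta'_{cde}(w_c-w_d)^2+O(\rho+\eta)\right),\qquad\theta'_{cde}=\Theta(1).$$
The positive and negative parts of $w_i-\langle\mathbf 1,w\rangle$ have the same average, which is at least $1/(2K^2)$ by (R1). So $\Omega(n)$ weights lie $\Omega(1)$ above the mean, and $\Omega(n)$ lie $\Omega(1)$ below it. A triple with two items of the first kind and one of the second has $w_c-w_d=\Omega(1)$. It follows that $\mathrm EH_a(\hat w)=\Omega(\rho)$.

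By (R2) and Markov's inequality,
$$p_a\ge\Pr(a\in C,\ |C|>k)\ge(1-K\rho^8)\Pr(a\in C)=\Omega(\pi/\rho).$$

Replacing $w^*$ by $\hat w$ changes $\mathrm EH_a$ by $O(\eta\rho)$, by Lemmas A.1 and A.2. It changes $\mathrm EG_a$ by $O(\eta\pi)$, because $G_a$ vanishes unless $a\in A$. The sampling error of $\hat{\mathrm E}G_a(\hat w)$ is $O(\eta\pi\rho)$ by Lemma A.3. That of $\hat{\mathrm E}H_a(\hat w)$ is $O(\eta\rho)$ with probability at least $1-n^{-3}$, by Hoeffding's inequality.

In (13), we thus have $\mathrm EH_a(w^*)=\Omega(\rho)$ and $\mathrm EG_a(w^*)=\Omega(\pi)$, and both are estimated with relative error $O(\eta)$. Hence $\hat p_a=p_a(1+O(\eta))$.

The total failure probability is $O(n^{-2}+1/L)$, which is at most $0.1$. Choosing $\eta/\varepsilon$ sufficiently small completes the proof. ∎
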